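# Sharp Minimax Rates for Learning Frequency-Coupled Functions on t-Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing learning guarantees on t-manifolds require the target to act on each transform frequency separately. Once frequencies interact, a t-manifold with $c$ slices of dimension $p$ must be treated as a manifold of dimension $pc$, and classical theory suggests a sample size exponential in $c$. In this work, we determine the actual cost. The inputs have independent frequency slices, each on a closed connected manifold with uniformly controlled geometry. The target is an arbitrary $\beta$-Hölder function in the t-spectral norm, observed in Gaussian noise. For every $\beta>0$ and all $n\ge2$ and $c$ with $\log c\le\sqrt n$, the minimax squared error is of order

$$m^{-\min\{2\beta,\ \beta+1\}}\;n^{-2\beta/(2\beta+pm)},\qquad m=\min\{c,\lceil\log n\rceil\},$$

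with constants independent of $n$, $c$ and the ambient dimension. Thus the effective dimension stops growing at $p\log n$, although no sparsity or spectral decay is assumed, and the dependence on smoothness changes at $\beta=1$. When $c\ge10\max\{\beta,1\}$, the rate is attained without knowing the slice manifolds. The estimators use the transform and are not computationally efficient.

## 1 Introduction

The t-product turns tensor computations into independent computations on the frequency slices of a transform [2]. Wang et al. [1] recently built a geometry on this algebra. Their embedded *t-manifolds* are products of $c$ manifolds of dimension $p$, one for each frequency. They showed that tensor neural networks learn smooth functions on such a space at the rate $n^{-2\beta/(2\beta+p_{\rm eff})}$, with $p_{\rm eff}=O(p\log(cd))$ and a constant depending on $c$ and the ambient rank $d$.

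That guarantee concerns *frequency-wise* targets, whose $k$-th output depends only on the $k$-th input slice. Learning such a target amounts to $c$ separate problems in dimension $p$. A general smooth function of an image, or even a pixelwise nonlinearity, does not have this form, and [1, footnote 5 and Section 5] identifies cross-frequency coupling as an open direction. The classical rate $n^{-2\beta/(2\beta+pc)}$ [3] does not settle the matter. It holds up to an unspecified function of $c$, and for $c\ge\log n$ it does not tend to zero. This leaves two questions:

- **Q1**: *How does the optimal error depend jointly on the sample size, the number of frequencies and the smoothness when the target may couple all frequencies?*
- **Q2**: *Which geometric assumptions, and how much knowledge of the t-manifold, does this error require?*

We measure smoothness in the t-spectral norm, the operator norm of the t-product, and make the following contributions.

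- **Learning theory.** For product sampling on a t-manifold with uniformly controlled slices, we determine the minimax rate up to constants for every $\beta>0$ and every $c\le e^{\sqrt n}$ (Theorem 1). One formula joins the classical rate to the rate $(\log n)^{-\min\{2\beta,\beta+1\}}$, which holds once $c\ge\log n$. This answers **Q1** in that range.
- **Geometry.** For $c\ge10\max\{\beta,1\}$, the same rate is attainable with unknown slice manifolds (Theorem 3). For a known input law, the upper bound survives smooth coupling of the input frequencies (Corollary 1). It fails under Frobenius smoothness and under arbitrary sampling densities (Proposition 1). These results address **Q2**.

Theorem 1 is also a statement about ordinary nonparametric regression. With circles as slices, it gives the dependence on the dimension in Stone's theorem for sup-norm Hölder classes on a torus. The closest earlier result is Austin's theorem that functions with a fixed sup-norm modulus of continuity are close to functions of boundedly many coordinates [4]. It already implies a logarithmic dependence on $c$ at fixed accuracy, but does not identify a rate. To our knowledge, the rate has not previously been determined, even for $\beta=1$. The appendix contains related work and all proofs.

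## 2 Smoothness over the t-Product Algebra

### 2.1 Preliminaries

**T-vectors and the t-spectral norm.** Fix an orthogonal transform $M\in\mathbb R^{c\times c}$, and let $\mathbb K_c$ be the associated ring of t-scalars. We identify $x\in\mathbb K_c^d$ with its frequency slices $(x_1,\dots,x_c)\in(\mathbb R^d)^c$, where $x_k=[Mx]_k$. With $|\cdot|$ denoting Euclidean length, the *t-spectral norm* is

$$\|x\|_{\rm sp}=\max_k|x_k|.$$

It is the operator norm of the map $a\mapsto x*a$.

**Definition 1 (Spectral Hölder Ball).** Write $\beta=s+\gamma$, with $s\in\mathbb N_0$ and $0<\gamma\le1$. For $f:\mathbb K_c^d\to\mathbb R$, set

$$\|f\|_{(\beta)}=\max\Big\{\max_{j\le s}\sup_x\|D^jf(x)\|,\ \sup_{x\ne y}\frac{\|D^sf(x)-D^sf(y)\|}{\|x-y\|_{\rm sp}^\gamma}\Big\},$$

where derivatives carry the multilinear operator norms induced by $\|\cdot\|_{\rm sp}$. Let $\mathcal H^\beta=\{f:\|f\|_{(\beta)}\le1\}$.

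For a function of one slice, this is the usual Hölder norm. The class therefore contains the components of frequency-wise targets with unit Hölder norm. It also contains functions in which all $c$ frequencies interact.

### 2.2 The Learning Problem

Fix a closed connected smooth submanifold $\mathcal N\subset\mathbb R^{d_0}$ of dimension $p\ge1$, with normalized volume $\mu$.

**Assumption 1 (Modeling Assumptions).**

(A1) *Geometry:* The t-manifold is $\mathcal M=\prod_{k=1}^c\phi_k(\mathcal N)$, where $\phi_k:\mathbb R^{d_0}\to\mathbb R^d$. There are maps $\psi_k:\mathbb R^d\to\mathbb R^{d_0}$ with $\psi_k\circ\phi_k=\mathrm{id}$ on $\mathcal N$. The derivatives of $\phi_k$ and $\psi_k$ of orders $1,\dots,s+1$ have operator norm at most $B$.

(A2) *Sampling:* The inputs $X_1,\dots,X_n$ are i.i.d. with law $\nu=\bigotimes_k(\phi_k)_\#\mu$.

(A3) *Responses:* $Y_i=f_0(X_i)+\xi_i$, where $f_0\in\mathcal H^\beta$ and the $\xi_i$ are independent $N(0,\sigma^2)$ errors, independent of the inputs, with $\sigma>0$.

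**Remark 1.** By Moser's theorem [21], any smooth embedded copy of $\mathcal N$ with a smooth positive density arises in this way for some $B$. This includes the uniform sampling used for manifold fitting in [1]. Condition (A1) asks for one $B$ that serves all slices.

The minimax risk is

$$\mathcal R_n=\inf_{\hat f}\sup_{f_0\in\mathcal H^\beta}\mathbb E\|\hat f-f_0\|_{L^2(\nu)}^2 .$$

Positive constants $C,\kappa$ may change between occurrences. They depend only on $(\mathcal N,\beta,B,\sigma)$, and never on $n,c,d$ or $M$.

## 3 Learning Theory with Cross-Frequency Coupling

### 3.1 The Minimax Rate

Put

$$\alpha=\min\Big\{\beta,\frac{\beta+1}2\Big\},\qquad m=\min\{c,\lceil\log n\rceil\},\qquad\varepsilon_n=m^{-\alpha}n^{-\beta/(2\beta+pm)}.$$

**Theorem 1 (Minimax Rate on t-Manifolds).** *Under Assumption 1, for every $\beta>0$, $n\ge2$ and $c\ge1$ with $\log c\le\sqrt n$,*

$$\kappa\,\varepsilon_n^2\le\mathcal R_n\le C\,\varepsilon_n^2 .$$

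*The lower bound holds for every $c$.*

For $c\le\log n$, the classical rate carries the prefactor $c^{-2\alpha}$. For $\log n\le c\le e^{\sqrt n}$, the risk has order $(\log n)^{-2\alpha}$, whatever the value of $c$. The upper bound comes from the following estimate.

**Theorem 2 (Metric Entropy).** *Assume (A1) and (A2), and let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal H^\beta$ in $L^2(\nu)$. For every $c\ge1$ and all $\varepsilon,h\in(0,1]$,*

$$\text{(a)}\quad H(h^\beta c^{-\alpha})\le(C/h)^{pc},\qquad\qquad\text{(b)}\quad H(\varepsilon)\le\exp\big(C\varepsilon^{-1/\alpha}\big)\log(2c).$$

The proof encodes each slice by binary digits and splits the target into pieces of small total influence, using volume-preserving flows. A recursion on random halves of the digits then covers these pieces with no logarithmic loss. The lower bound in Theorem 1 uses a Gaussian field that is cut off smoothly wherever one of its derivatives is unusually large.

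### 3.2 Unknown and Coupled t-Manifolds

Errors in estimating different slices do not accumulate in the t-spectral norm. This allows the geometry to be learned from the same sample.

**Theorem 3 (Unknown t-Manifold).** *Under the hypotheses of Theorem 1, suppose that $c\ge10\max\{\beta,1\}$. There is an estimator with risk at most $C\varepsilon_n^2$ that uses the data, $M$ and $(\mathcal N,\beta,B,\sigma)$, but not the maps $\phi_k,\psi_k$.*

The input frequencies may also be coupled.

**Corollary 1 (Coupled Inputs).** *Replace (A1) and (A2) by the assumption that the inputs are i.i.d. with known law $\nu=\Phi_\#\mu^{\otimes c}$. Here $\Phi:\mathbb K_c^{d_0}\to\mathbb K_c^d$ is any map whose derivatives of orders $1,\dots,s+1$ are bounded by $B$ in the t-spectral norms. Then Theorem 2 and the upper bound in Theorem 1 still hold.*

**Remark 2 (T-scalar outputs).** A $\mathbb K_c$-valued function has spectral Hölder norm at most one exactly when each output frequency belongs to $\mathcal H^\beta$. With independent Gaussian errors in each frequency and the summed loss of [1], the minimax risk has order $c\,\varepsilon_n^2$ under the hypotheses of Theorem 1. For the upper bound, estimate each output separately. For the lower bound, use independent copies of the prior in Appendix D.

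## 4 Modeling Implications

**Coupling is expensive in accuracy and cheap in resolution.** Under Assumption 1, Theorem 2(b) and the least-squares bound (9) show that

$$\exp\big(C\varepsilon^{-1/\alpha}\big)\log(2c)$$

samples give root mean square error $\varepsilon$. By (8), at least $\exp(\kappa\varepsilon^{-1/\alpha})$ samples are necessary when $\varepsilon$ is small and $c\ge\varepsilon^{-1/\alpha}$. A frequency-wise target needs only polynomially many samples in $1/\varepsilon$ for the same error per output. For large $c$, the main benefit of the frequency-wise assumption is therefore its dependence on accuracy.

**Higher smoothness helps at half the rate.** Below $\beta=1$, the exponent $\alpha$ has slope one. Above $\beta=1$, it has slope one half. The reason is that contributions from different frequencies can cancel in higher derivatives, so rougher functions than one might expect remain in the class.

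**Both the norm and the sampling law matter.** The next result shows what goes wrong when the hypotheses are removed.

**Proposition 1 (Limits of the Guarantee).** *Let $\mathcal M=\mathcal N^c$ and let $c$ be sufficiently large. The minimax risk is at least $\kappa$ in each of the following cases:*

*(I) Assumption 1 holds and $n\le\kappa\log c$.*

*(II) The Frobenius norm replaces the t-spectral norm in Definition 1, and $n\le\kappa c$.*

*(III) A suitable known law, absolutely continuous with respect to $\mu^{\otimes c}$, replaces the law in (A2), and $n\le e^{\kappa c}$.*

## 5 Concluding Remarks

We determined, up to constants, the minimax rate for spectrally smooth functions on product t-manifolds, for all smoothness orders and up to $e^{\sqrt n}$ frequencies. No restriction is placed on which frequencies the target couples.

**Limitations and future work.**

- **Scope.** When $\log c>\sqrt n$, our upper and lower bounds need not match. Continuous t-scalars are not treated.
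- **Assumptions.** The transform is known, and the slices are copies of one connected manifold with uniform bounds. For coupled inputs we prove only an upper bound, and it uses the input law.
- **Algorithms.** The estimators are least squares over finite nets. We do not show that a trained tensor neural network, or any efficient procedure, attains the rate.

## A Related Work

**High-dimensional regression.** Stone [3] determined the rate in fixed dimension. Yang and Tokdar [12] obtained a logarithmic dependence on the dimension under sparsity or additivity, and Biau [13] studied monotone functions on the Boolean cube under an influence budget. Bizeul and Klartag [10] proved sharp results for Euclidean Lipschitz functions under log-concave measures, which corresponds to Frobenius smoothness here. Krieg [11] studied the dependence on the dimension for uniform recovery of $C^r$ functions, where the curse of dimensionality persists.

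**Juntas and influences.** Austin's theorem [4] is a continuous counterpart of Friedgut's [5]. Logarithmic dependence on the dimension is also known for bounded low-degree functions on the Boolean cube [7, 8], with improved constants following from [9]. For Boolean functions of constant variance and total influence $D$, the spectrum concentrates on $2^{O(D\log D)}$ characters [6]. A bound of that form would leave a power of $\log\log n$ in Theorem 1. Appendix B avoids this loss by bounding covering numbers directly. It makes no claim about Fourier sparsity or the Fourier entropy–influence conjecture.

**Borrowed techniques.** Binary coding of product spaces comes from [14], and Austin [4] uses measure-preserving curves. Lemma B.2 is Friedgut's hypercontractive argument. Random partitions appear in [15, 6], and sampling rows to recover columns resembles Kronecker sensing [16]. Lemma C.3 uses Maz'ya's dyadic truncation [22]. The hierarchy in Lemma D.1 adapts the "islands of errors" argument of Gács, as presented in [17].

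## B Covering Functions of Small Influence

For $F$ on the uniform cube $\{\pm1\}^N$, let $\partial_iF(x)=\frac12(F(x)-F(x^{\oplus i}))$, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. Define

$$I_1(F)=\sum_i\|\partial_iF\|_1,\qquad I_2(F)=\sum_i\|\partial_iF\|_2^2=\sum_S|S|\hat F(S)^2 .$$

**Proposition B.1.** *For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. For all $D,K,N\ge1$, the functions $F:\{\pm1\}^N\to[-1,1]$ with $I_2(F)\le D$ and $I_1(F)\le KD$ have an $\eta$-cover in $L^2$ of log-cardinality at most $(2K)^{C_\eta D}\log(2N)$.*

In this appendix, unsubscripted constants are absolute, and random functions take finitely many values. The symbol $\|\cdot\|$ is the root mean square over both the argument and all randomness. A *$b$-bit codebook* is a set of at most $2^b$ functions with values in $[-1,1]$. Its *error* for a random function is the root mean square distance to the nearest codeword.

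**Lemma B.2.** *Let $|F|\le1$, and let $J$ consist of the $N_1$ coordinates with largest $\|\partial_iF\|_1$, or of all coordinates if there are fewer. Then*

$$\sum_{|S|\le j,\ S\not\subset J}\hat F(S)^2\le(9^j/N_1)^{1/3}I_1(F).$$

*Proof.* Hypercontractivity gives $\|u_{\le j}\|_2^2\le3^j\|u\|_{4/3}^2$ for the part of $u$ of degree at most $j$ [18, Chapter 9]. Hence the left side is at most

$$3^j\sum_{i\notin J}\|\partial_iF\|_1^{3/2}\le3^jI_1(F)^{3/2}N_1^{-1/2}.$$

It is also at most $1$, so it is at most the $2/3$ power of this bound. ∎

**Lemma B.3 (Sampling).** *Let $z=(z^1,\dots,z^q)$ be i.i.d. uniform points of a finite set. Let $u,u'$ be random functions on that set, each separately independent of $z$. Suppose that one $b$-bit codebook has error at most $\zeta$ for both. Then*

$$\|u-u'\|\le\|u-u'\|_z+4\zeta+C\big((b+1)/q\big)^{1/4},$$

*where $\|\cdot\|_z$ uses the empirical measure of $z$.*

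*Proof.* Let $v,v'$ be the nearest codewords. Independence gives $\|u-v\|_z=\|u-v\|\le\zeta$, and likewise for $u'$. Hoeffding's inequality and a union bound over all pairs of codewords give

$$\|v-v'\|^2\le\|v-v'\|_z^2+C\sqrt{(b+1)/q}.$$

The triangle inequality completes the proof. ∎

We also use this lemma conditionally on auxiliary variables. By Minkowski's inequality, $\zeta$ is then the root mean square of the conditional errors.

*Proof of Proposition B.1.* Fix $K$ and an integer $D_0\ge2$. We prove the following statement for $D=D_0,2D_0,4D_0,\dots$.

> $(P_D)$: For every $N$, every random $F:\{\pm1\}^N\to[-1,1]$ with $\mathbb EI_1(F)\le KD$ has a codebook with $b(D)\log_2(2N)$ bits and squared error at most $\mathbb EI_2(F)/D+\delta(D)$.

The parameters will satisfy $b\ge1$ and

$$\begin{aligned}\delta(D)&\le\delta(D/2)+CD^{-1/10},\\ \log b(D)&\le\max\big\{CD\log(2K),\ 2\log b(D/2)+CD^{4/5}\log(2K)\big\}.\end{aligned}\tag{1}$$

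For the base case, apply Lemma B.2 with $j=D_0$ and $N_1=\lceil K^372^{D_0}\rceil$. Record $J$ and rounded values of the coefficients with $S\subset J$ and $|S|\le D_0$. Clip the resulting polynomial to $[-1,1]$. This gives $\delta(D_0)\le C/D_0$ and $b(D_0)\le(2K)^{C_{D_0}}$.

Now assume $(P_{D/2})$. We may suppose that $\mathbb EI_2(F)\le D$, since otherwise the zero codeword suffices.

**Step 1: Reduce the number of coordinates and smooth.** Let $N_0=\lceil K^372^D\rceil$. Obtain $F_0$ by averaging $F$ over all coordinates outside its $N_0$ most influential ones. Lemma B.2 handles degrees up to $D$, and Markov's inequality handles higher degrees. Thus

$$\|F-F_0\|^2\le\frac{\mathbb EI_2(F)-\mathbb EI_2(F_0)}D+D2^{-D}.\tag{2}$$

Naming the retained coordinates costs at most $N_0\log_2(2N)$ bits. After relabeling, $F_0$ is a random function on a fixed cube of dimension at most $N_0$. The difference $F-F_0$ is orthogonal to every function of the retained coordinates.

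Let $t=D^{-6/5}$ and define $\hat F_1(S)=e^{-t|S|}\hat F_0(S)$. Both operations average translates, so they preserve the range $[-1,1]$ and increase neither influence. Since $(1-e^{-a})^2\le a$, we have $\|F_0-F_1\|^2\le tD=D^{-1/5}$.

**Step 2: Pass to a grid.** Assign the coordinates independently and uniformly to $R=\lceil D^{13/10}\rceil$ buckets. A *fiber* over a set of buckets is a restriction obtained by fixing all other coordinates.

For a random fiber of $F_1$ over one bucket, the expected Fourier weight in degrees at least $80$ is at most

$$\sup_l\binom l{80}R^{-80}e^{-2tl}\le(2tR)^{-80}\le D^{-8}.$$

Encode this fiber as in the base case, using $j=80$ and $N_1=\lceil9^{80}K^3D^{27}\rceil$. Since $\log N_0\le CD\log(2K)$, this takes $b_0\le(2KD)^C$ bits. The squared error, averaged over partitions, is at most $3D^{-8}$. Fix a partition for which the $R$ errors sum to at most $C/D$.

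Draw $q=\lceil(b_0+1)(RD)^4\rceil$ independent uniform points in the cube of each bucket. They define a map $Z$ from $[q]^R$ into the whole cube. Put $F_2=F_1\circ Z$.

Suppose that $(F_1',Z)$ has the same law as $(F_1,Z)$, and put $F_2'=F_1'\circ Z$. Apply Lemma B.3 to one bucket at a time. At each application, the coordinates outside that bucket are marginally uniform, so the codebook errors are unchanged. We obtain

$$\|F_1-F_1'\|\le\|F_2-F_2'\|+C/D.\tag{3}$$

**Step 3: Make approximations from different halves agree.** Let $A$ be a uniform subset of $[R]$. A random fiber of $F_1$ over $A$, viewed as a function on the whole cube, has half the expected influences of $F_1$. Apply $(P_{D/2})$ to this random fiber. We get a codebook with $b_1=b(D/2)\log_2(2N_0)$ bits and error at most $e_*$, where

$$e_*^2=\min\{1,\ \mathbb EI_2(F_0)/D+\delta(D/2)\}.$$

When a codeword is used for a fiber over $A$, we average it over the coordinates outside $A$. This can only reduce the error.

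A word $w\in([q]\cup\{*\})^R$ specifies a fiber of $F_1$: starred buckets are free, and the others are fixed at their grid points. Let $\omega_w$ be the index of its nearest codeword. Define

$$\mathcal G_{w,\ell}=\sigma\big(Z,\ \omega_{w'}:\ w'\text{ differs from }w\text{ in at most }\ell\text{ places}\big).$$

For $x\in[q]^R$, let $w(x,A)$ be $x$ with stars on $A$. With $L=\lceil D^{3/4}\rceil$, set

$$U_A(x)=\frac1L\sum_{\ell=1}^L\mathbb E\big[F_2(x)\mid\mathcal G_{w(x,A),\ell}\big].$$

Each conditional expectation predicts at least as well as the codeword, so $\|F_2-U_A\|\le e_*$. Given $Z$, $A$ and $x_{A^c}$, the fiber $U_A(\cdot,x_{A^c})$ is determined by $b_2=b_1(1+Rq)^L$ bits.

Fix $x$, $A$ and a bucket $j$. Write $\mathcal G_\ell$ and $\mathcal G_\ell'$ for the filtrations associated with $A$ and $A\triangle\{j\}$. Write $M_\ell$ and $M_\ell'$ for the corresponding conditional expectations of $F_2(x)$. The two words differ in one place, so

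$$\mathcal G_{\ell-1}\subset\mathcal G_\ell'\subset\mathcal G_{\ell+1}.$$

Consequently $\Delta_\ell=M_\ell'-M_\ell$ is $\mathcal G_{\ell+1}$-measurable and has conditional mean zero given $\mathcal G_{\ell-1}$. It follows that $\Delta_\ell\perp\Delta_{\ell'}$ whenever $|\ell-\ell'|\ge2$. The inclusions also give $\|\Delta_\ell\|\le2\|M_{\ell+1}-M_{\ell-1}\|$. By orthogonality of martingale increments,

$$\Big\|\sum_\ell\Delta_\ell\Big\|^2\le3\sum_\ell\|\Delta_\ell\|^2\le24 .$$

Thus $\|U_A-U_{A\triangle\{j\}}\|^2\le24/L^2$. The Poincaré inequality on the cube of subsets $A$, applied to this Hilbert-valued function, yields

$$\|U_A-U_{A^c}\|\le C\sqrt R/L\le CD^{-1/10}.\tag{4}$$

**Step 4: Combine the halves.** Draw $q'=\lceil(b_2+1)D^4\rceil$ independent uniform points $y^i\in[q]^A$, and put $\Xi=(Z,A,(y^i)_i)$. Let $W$ record all the fibers $U_{A^c}(y^i,\cdot)$. Given $\Xi$, this takes $q'b_2$ bits.

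Let $F_1'$ be a conditionally independent copy of $F_1$ given $(W,\Xi)$, and mark objects built from it with primes. Then $(F_1',\Xi)$ has the law of $(F_1,\Xi)$. Moreover, $U_{A^c}$ and $U'_{A^c}$ agree whenever $x_A$ is one of the $y^i$.

Conditionally on $(Z,A,x_{A^c})$, the possible fibers of $U_A$ over $A$ form a $b_2$-bit codebook. By (4), its error for the fibers of $U_{A^c}$ over $A$ is at most $CD^{-1/10}$. Lemma B.3 therefore gives

$$\|U_{A^c}-U'_{A^c}\|\le CD^{-1/10}.$$

For conditionally independent copies, $\|V-V'\|^2=2\|V-\mathbb E[V\mid W,\Xi]\|^2$. Since $\|F_2-U_{A^c}\|\le e_*$, we deduce that

$$\|F_2-\mathbb E[F_2\mid W,\Xi]\|\le e_*+CD^{-1/10}.$$

By (3) and the same identity, this bound also holds for $F_1$.

Fix a value of $\Xi$ that is at least as good as the average. The conditional expectations form a $q'b_2$-bit codebook whose squared error for $F_0$ is at most $e_*^2+CD^{-1/10}$. Adding (2) by orthogonality proves $(P_D)$ with $b(D)=N_0+q'b_2$. Since $q\le(2KD)^C$, the recursions (1) hold.

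**Step 5: Conclude.** Summing (1) over dyadic scales gives

$$\delta(D)\le CD_0^{-1/10},\qquad\log b(D)\le C_{D_0}D\log(2K).$$

Choose $D_0$ so that $\delta\le\eta^2/16$. For the value of $D$ in the proposition, let $D'$ be the least number $2^iD_0$, $i\ge0$, that is at least $16D/\eta^2$.

Take a maximal subset of the class with pairwise distances greater than $\eta$, and apply $(P_{D'})$ to a uniform element of it. The squared error is at most $\eta^2/8$. At least half of the elements are therefore within $\eta/2$ of a codeword, and no two of them share that codeword. This bounds the size of the subset, which is an $\eta$-cover. ∎

## C Proof of Theorem 2

Let $\Phi=(\phi_1,\dots,\phi_c)$. The chain rule gives $\|f\circ\Phi\|_{(\beta)}\le C\|f\|_{(\beta)}$, and composition with $\Phi$ carries $L^2(\nu)$ distances to $L^2(\mu^{\otimes c})$ distances. It therefore suffices to work on $\mathcal N^c$. This reduction applies equally to the map $\Phi$ of Corollary 1.

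For a Lipschitz function $u$ on $\mathcal N^c$, write

$$\operatorname{Lip}(u)=\operatorname{ess\,sup}\sum_k|\nabla_ku|,\qquad\|\nabla u\|_2^2=\sum_k\|\nabla_ku\|_2^2.$$

For restrictions of ambient functions, $\operatorname{Lip}(u)\le\|u\|_{(1)}$.

### C.1 Binary Coding

**Lemma C.1.** *There is a $1/p$-Hölder curve $\Gamma:[0,1]\to\mathcal N$ that pushes Lebesgue measure to $\mu$. Through binary expansions, regard a Lipschitz function $u$ on $\mathcal N^c$ as a function of digits indexed by $(k,j)\in[c]\times\mathbb N$. Put $I_{a,j}(u)=\sum_k\|\partial_{(k,j)}u\|_a^a$. Then*

$$\begin{gathered}I_{1,j}(u)\le C2^{-j/p}\,\mathbb E\sum_k|\nabla_ku|,\qquad I_{2,j}(u)\le C4^{-j/p}\|\nabla u\|_2^2,\\ I_{2,j}(u)\le C2^{-j/p}\|u\|_2\operatorname{Lip}(u).\end{gathered}\tag{5}$$

*Proof.* Cover $\mathcal N$ by finitely many bi-Lipschitz images of $[0,1]^p$. Each carries a Hilbert curve, which is $1/p$-Hölder and has bounded pushforward density. Since $\mathcal N$ is connected, finitely many subarcs of these curves concatenate to a surjective $1/p$-Hölder curve $\Gamma_0$. It satisfies $(\Gamma_0)_\#\mathrm{Leb}\le C_0\mu$ for some $C_0$.

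Lift the measure $\mu-C_0^{-1}(\Gamma_0)_\#\mathrm{Leb}$ through a Borel section of $\Gamma_0$, and add $C_0^{-1}\mathrm{Leb}$. The resulting probability measure pushes forward to $\mu$, and its quantile function is $C_0$-Lipschitz. Composing $\Gamma_0$ with this quantile function gives $\Gamma$.

Consider one slice. Let $X,X'$ be the images of two uniform digit strings that agree in their first $j-1$ digits and are otherwise independent. For $a\in\{1,2\}$, we have $\|\partial_jv\|_a^a\le\mathbb E|v(X)-v(X')|^a$. The law of $(X,X')$ is at most $2^{j-1}\mu\otimes\mu$, and is supported on pairs at distance at most $\rho=C2^{-j/p}$. Furthermore,

$$\iint_{\operatorname{dist}(x,y)\le\rho}|v(x)-v(y)|^a\,d\mu\,d\mu\le C\rho^{p+a}\|\nabla v\|_a^a .$$

For small $\rho$, this follows by integrating along segments in charts. For $\rho$ bounded below, it is the Poincaré inequality on $\mathcal N$. Summing over slices proves the first two bounds. For the third, apply the first to $u|u|$ and use $|a-b|^2\le2\big|a|a|-b|b|\big|$. ∎

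We write $I_a=\sum_jI_{a,j}$.

### C.2 Splitting a Smooth Function

**Lemma C.2.** *Let $\beta\ge1$ and $0<r\le1$. There is a linear operator $Q_r$ on $L^2(\mathcal N^c)$ such that, with $S_r=\mathrm{Id}-Q_r$,*

$$\|Q_ru\|_2\le C\|u\|_2,\qquad\|\nabla S_ru\|_2\le\frac Cr\|u\|_2,\qquad\|Q_rf\|_\infty+\operatorname{Lip}(Q_rf)\le Cr^{\beta-1}\|f\|_{(\beta)}.$$

*Proof.* For $\beta=1$, take $Q_r=\mathrm{Id}$. Suppose that $\beta>1$.

Choose finitely many smooth divergence-free vector fields $V_i$ that span every tangent space of $\mathcal N$. For $p=1$, use the unit tangent field. For $p\ge2$, use compactly supported stream functions in volume-preserving charts. Extend the fields to $\mathbb R^{d_0}$ with compact support.

Let $\Theta_\theta$ be the time-one flow of $\sum_i\theta_iV_i$. It preserves $\mathcal N$ and $\mu$. On a small ball about zero, $\theta\mapsto\Theta_\theta(x)$ is a submersion into $\mathcal N$ for every $x\in\mathcal N$. Fix a probability density $\varrho$ supported inside this ball, with $\sqrt\varrho$ smooth. Set

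$$Av(x)=\int v(\Theta_{r\theta}x)\varrho(\theta)\,d\theta,\qquad T=A^{\otimes c},\qquad Q_r=(\mathrm{Id}-T)^s .$$

The operator $T$ is an $L^2$ contraction, which proves the first bound.

For a unit vector $e\in T_x\mathcal N$, the submersion property gives a uniformly $C^1$-bounded field $\xi$ with $\partial_\theta\Theta_\theta(x)\,\xi(\theta)=\partial_x\Theta_\theta(x)\,e$. Integration by parts in $\theta$ yields

$$\partial_eAv(x)=-\frac1r\int\big(v(\Theta_{r\theta}x)-Av(x)\big)\operatorname{div}_\theta\big(\xi(r\theta)\varrho(\theta)\big)\,d\theta .$$

Cauchy–Schwarz gives $|\nabla Av|^2\le Cr^{-2}\big(A(v^2)-(Av)^2\big)$. Let $A_k$ denote $A$ acting on slice $k$. Integrating, and using that the remaining factors are contractions, we get

$$\|\nabla_kTu\|_2^2\le Cr^{-2}\big(\|A_1\cdots A_{k-1}u\|_2^2-\|A_1\cdots A_ku\|_2^2\big).$$

The sum over $k$ telescopes. Since $S_r$ is $T$ times a fixed polynomial in $T$, the second bound follows.

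Finally, $Tf$ is an average of compositions $f\circ(\mathrm{id}+\Delta)$ with frequency-wise maps $\Delta$. Each $\Delta$, and each of its derivatives up to order $s+2$, has t-spectral norm at most $Cr$, because this norm is a maximum over slices. For $1<b\le\beta$, the identity

$$f\circ(\mathrm{id}+\Delta)-f=\int_0^1Df(\mathrm{id}+t\Delta)[\Delta]\,dt$$

and the chain rule give $\|(\mathrm{Id}-T)f\|_{(b-1)}\le Cr\|f\|_{(b)}$. Direct differentiation gives $\|(\mathrm{Id}-T)f\|_{(1)}\le Cr^\gamma\|f\|_{(1+\gamma)}$. Apply the former estimate $s-1$ times and the latter once. ∎

### C.3 Covering the Pieces

The pieces produced by Lemma C.2 can be much larger in $L^\infty$ than in $L^2$. The next lemma reduces them to bounded functions.

**Lemma C.3.** *For $D,K\ge1$, consider the Lipschitz functions on $\mathcal N^c$ that satisfy*

$$\|u\|_2^2+I_2(u)\le D,\qquad\|u\|_\infty+(1+\|u\|_2)\operatorname{Lip}(u)\le KD.$$

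*They have a $1$-cover in $L^2$ of log-cardinality at most $(2K)^{CD}\log(2c)$.*

*Proof.* Cover $[-KD,KD]$ by the intervals $P=\pm[0,1],\pm[1,2],\pm[2,4],\dots$. Let $\lambda_P$ be the length of $P$, and put $\pi_P(a)=\int_0^a\mathbf 1_P$. Then

$$\tfrac1{36}|a-b|^2\le\sum_P|\pi_P(a)-\pi_P(b)|^2\le|a-b|^2.\tag{6}$$

For the lower bound, note that $[a,b]$ meets at most two intervals partially. On each side of zero, the fully covered intervals have total length at most twice the largest of them.

Introduce independent variables $x^{P,l}\in\mathcal N^c$ and signs $y_{P,l}$, for $1\le l\le\lambda_P^2$. Define

$$\tilde u=\exp\Big(\mathrm i\sum_{P,l}y_{P,l}\,\pi_P\big(u(x^{P,l})\big)/\lambda_P\Big).$$

On $[-1,1]$ we have $0<\cos a\le1-a^2/3$. Independence and (6) therefore give

$$\mathbb E\,\tilde u\,\overline{\tilde v}\le\exp\big(-\|u-v\|_2^2/108\big).$$

In particular, $\|u-v\|_2>1$ implies $\|\tilde u-\tilde v\|_2>1/8$.

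Counting both signs and digits as coordinates, (6) gives $I_2(\tilde u)\le\|u\|_2^2+I_2(u)\le D$. We have $\lambda_P\le1+|u|$ wherever $u\in P$ or $\pi_P(u)\ne0$. The first bound in (5) thus gives

$$I_1(\tilde u)\le C\,\mathbb E\Big[(1+|u|)\Big(|u|+\sum_k|\nabla_ku|\Big)\Big]\le CKD .$$

Digits deeper than $J$ contribute at most $C2^{-J/p}KD$ to $I_1(\tilde u)$, and hence also to $I_2(\tilde u)$. For $J=\lceil C\log(2KD)\rceil$, averaging over them changes $\tilde u$ by at most $1/100$ in $L^2$.

A family with pairwise distances greater than $1$ is therefore mapped to a $1/10$-separated family on a cube with at most $C(KD)^2cJ$ coordinates. Apply Proposition B.1, with $\eta=1/40$, to the real and imaginary parts. ∎

### C.4 Completion of the Proof

Suppose first that $\beta\ge1$. Let $E(\varepsilon)$ be the log-covering number, at radius $\varepsilon/4$, of

$$\mathcal U_\varepsilon=\{g\in2\mathcal H^\beta:\|g\|_2\le\varepsilon\}.$$

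A subset of $\mathcal H^\beta$ of diameter at most $\varepsilon$ lies in a translate of $\mathcal U_\varepsilon$. It can thus be split into $e^{E(\varepsilon)}$ sets of diameter at most $\varepsilon/2$. Starting from diameter $2$, it suffices to bound $E$ and sum over dyadic scales.

**Part (b).** Let $\varepsilon\le2$, and let $D=4^L$, $L\ge0$, be the least power of four with $D\ge\varepsilon^{-1/\alpha}$. Put $r_\ell=2^{\ell-L}$. Decompose $g\in\mathcal U_\varepsilon$ into

$$g_0=Q_{r_0}g,\qquad g_\ell=(Q_{r_\ell}-Q_{r_{\ell-1}})g\quad(1\le\ell\le L),\qquad g_{L+1}=S_1g .$$

Since $r_0^{\beta-1}=D^{1-\alpha}\le D\varepsilon$, Lemma C.2 and (5) give

$$\|g_\ell\|_2\le C\varepsilon,\qquad\|g_\ell\|_\infty+\operatorname{Lip}(g_\ell)\le C^{\ell+1}D\varepsilon,\qquad I_2(g_\ell)\le C4^{-\ell}D\varepsilon^2 .$$

The last estimate uses the third bound in (5) for $\ell=0$. For $\ell\ge1$, it uses the second bound and $Q_{r_\ell}-Q_{r_{\ell-1}}=S_{r_{\ell-1}}-S_{r_\ell}$.

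Because $4^\ell\le4D$, Lemma C.3 applies to $16\cdot2^{\ell/2}g_\ell/\varepsilon$ with parameters $D_\ell=C2^{-\ell}D$ and $K_\ell=C^{\ell+1}$. The resulting covering radii $2^{-\ell/2}\varepsilon/16$ sum to less than $\varepsilon/4$. Hence

$$E(\varepsilon)\le\sum_{\ell=0}^{L+1}\exp\big(C(\ell+1)2^{-\ell}D\big)\log(2c)\le\exp\big(C\varepsilon^{-1/\alpha}\big)\log(2c).$$

Summation over scales proves (b).

**Part (a).** By the preceding bound, the scales above $c^{-\alpha}$ contribute at most $C^c$. For a smaller scale $\varepsilon=h^\beta c^{-\alpha}$, take $r=h/\sqrt c$.

Give a finite set of digits the weight $w(S)=\sum_{(k,j)\in S}(j-J)_+$. Let $\mathcal V$ be the span of the Walsh characters with $w(S)\le c$. Then

$$\dim\mathcal V\le e^c\sum_Se^{-w(S)}\le(C2^J)^c,\qquad\operatorname{dist}(u,\mathcal V)^2\le\frac1c\sum_{j>J}(j-J)I_{2,j}(u).$$

We have $r^2c=h^2$ and $r^{\beta-1}/c=\varepsilon/h$. For $g\in\mathcal U_\varepsilon$, Lemma C.2 and (5) therefore imply

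$$\operatorname{dist}(S_rg,\mathcal V)^2\le C4^{-J/p}h^{-2}\varepsilon^2,\qquad\operatorname{dist}(Q_rg,\mathcal V)^2\le C2^{-J/p}h^{-1}\varepsilon^2 .$$

Choose the integer $J$ so that $2^{J/p}$ is comparable to a sufficiently large constant times $1/h$. Then $\mathcal U_\varepsilon$ lies within $\varepsilon/8$ of the $\varepsilon$-ball of $\mathcal V$. That ball is covered by $17^{\dim\mathcal V}$ balls of radius $\varepsilon/8$. Thus $E(\varepsilon)\le(C/h)^{pc}$, and summation proves (a).

**The case $\beta<1$.** For $f\in\mathcal H^\beta$ and $r\le1$, define

$$f_r(x)=\inf_y\{f(y)+r^{\beta-1}\|x-y\|_{\rm sp}\}.$$

Then $f_r\in r^{\beta-1}\mathcal H^1$ and $0\le f-f_r\le r^\beta$. An $r$-cover of $\mathcal H^1$ therefore gives a $2r^\beta$-cover of $\mathcal H^\beta$. Both bounds follow, with $\alpha=\beta$. ∎

## D The Lower Bound in Theorem 1

Let $G$ be the smooth centered Gaussian field on $\mathbb R^N$ with covariance $e^{-|x-y|^2/2}$. Derivative norms in the next lemma are Euclidean operator norms.

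**Lemma D.1 (Pruned Field).** *For every $\delta>0$ there is a smooth random function $\chi:\mathbb R^N\to[0,1]$, determined by $G$, such that*

$$\sup_x\mathbb P(\chi(x)\ne1)\le\delta,\qquad\max_{j\le s+1}\sup_x\|D^j(\chi G)(x)\|\le C_{s,\delta}\sqrt N\quad\text{almost surely}.$$

*Proof.* Constants in this proof do not depend on $N$. Let $\Lambda$ be a maximal $1$-separated subset of $\mathbb R^N$. A ball of radius $\rho$ contains at most $(2\rho+1)^N$ of its points. Put

$$Y(z)=\sup\{|D^jG(x)[v,\dots,v]|:\ |x-z|\le1,\ |v|=1,\ j\le s+1\}.$$

The covariance of two such derivatives, at $(x,v)$ and $(y,v')$, is $e^{-|x-y|^2/2}$ times a fixed polynomial in $\langle v,x-y\rangle$, $\langle v',x-y\rangle$ and $\langle v,v'\rangle$. Its absolute value is thus at most $Ce^{-|x-y|^2/4}$. For each $j$, the canonical metric is at most $C(|x-y|+|v-v'|)$. Dudley's bound gives $\mathbb EY(z)\le C\sqrt N$.

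**A hierarchy of bad points.** Let $A$ be a large constant and $\rho_i=100^i$. Define

$$Z_0=\{z\in\Lambda:Y(z)>A\sqrt N\},\qquad Z_{i+1}=\{z\in Z_i:\ \rho_i<|z-z'|\le10\rho_i\text{ for some }z'\in Z_i\}.$$

A level-zero *witness* at $z$ is $\{z\}$. A level-$(i+1)$ witness at $z$ is the union of level-$i$ witnesses at $z$ and at some $z'\in\Lambda$ with $\rho_i<|z-z'|\le10\rho_i$. Every $z\in Z_i$ has a level-$i$ witness contained in $Z_0$.

A level-$i$ witness lies within $\rho_i/4$ of its base point. The two halves of a level-$(i+1)$ witness are therefore at distance at least $\rho_i/2$. So a level-$i$ witness $\mathcal W$ has $2^i$ points. Seen from any one of them, the others form groups of size $2^l$ at distance at least $\rho_l/2$, for $l<i$.

It follows that $\sum_{z\in\mathcal W}Y(z)$ is the supremum of a Gaussian process with variance at most

$$C2^i\Big(1+\sum_l2^le^{-\rho_l^2/32}\Big)\le C2^i .$$

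Its mean is at most $C2^i\sqrt N$. For large $A$, Gaussian concentration [19, Chapter 5] gives $\mathbb P(\mathcal W\subset Z_0)\le\exp(-\kappa A^2N2^i)$.

Let $w_i$ be the largest number of level-$i$ witnesses at one point. Then $w_{i+1}\le w_i^2(21\rho_i)^N$, so $w_i\le\exp(CN2^i)$. A union bound gives, for large $A$,

$$\mathbb P(z\in Z_i)\le\exp(-\kappa A^2N2^i).\tag{7}$$

In particular, $\bigcap_iZ_i$ is almost surely empty.

**The cutoff.** Using a fixed enumeration of $\Lambda$, choose a maximal subset $\Lambda_i\subset Z_i\setminus Z_{i+1}$ with pairwise distances greater than $\rho_i$. By the definition of $Z_{i+1}$, these distances exceed $10\rho_i$. Fix a smooth function $\varphi$ with values in $[0,1]$, equal to $0$ on $[0,5]$ and to $1$ on $[9,\infty)$. Set

$$\chi_i(x)=\prod_{z\in\Lambda_i}\varphi\big(|x-z|^2/\rho_i^2\big),\qquad\chi=\prod_i\chi_i .$$

Near any point, at most one factor of $\chi_i$ differs from $1$. Hence $\|D^j\chi_i\|\le C\rho_i^{-j}$ for $1\le j\le s+1$. By (7) and the Borel–Cantelli lemma, only finitely many $\chi_i$ differ from $1$ on any bounded set. Since $\sum_i\rho_i^{-1}<\infty$, the Leibniz rule gives $\|D^j\chi\|\le C$.

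The function $\chi$ vanishes on a neighborhood of the closed unit ball about each point of $Z_0$. Every point in the support of $\chi$ is therefore within distance $1$ of $\Lambda\setminus Z_0$. At such a point, polarization gives $\|D^jG\|\le CA\sqrt N$. This proves the derivative bound. Finally, (7) gives

$$\mathbb P(\chi(x)\ne1)\le\sum_i(7\rho_i)^Ne^{-\kappa A^2N2^i}\le\delta$$

when $A$ is large enough. ∎

We now show that, for all $n\ge1$ and every integer $1\le m\le c$,

$$\mathcal R_n\ge\kappa\,m^{-2\alpha}n^{-2\beta/(2\beta+pm)}.\tag{8}$$

Composition with $(\psi_1,\dots,\psi_c)$ increases Hölder norms by at most a constant factor. We may therefore again work on $\mathcal N^c$.

**The prior.** Take $N=d_0m$, $\delta=10^{-6}$ and $h\in(0,1]$. Let $\tau(t)=t$ if $\beta\ge1$, and $\tau(t)=\sin t$ otherwise. With $\bar x=(x_1,\dots,x_m)/h$, define

$$f(x)=a\,\tau\big((\chi G)(\bar x)\big),\qquad g(x)=\tau\big(G(\bar x)\big),\qquad a=\kappa_0h^\beta m^{-\alpha}.$$

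A unit t-spectral direction has Euclidean length at most $\sqrt m$ in the first $m$ slices. If $\beta\ge1$, Lemma D.1 gives $\|D^jf\|\le Ca\sqrt m(\sqrt m/h)^j$ for $j\le s+1$. Interpolation between orders $s$ and $s+1$ yields

$$\|f\|_{(\beta)}\le Ca\,m^{(\beta+1)/2}h^{-\beta}.$$

If $\beta<1$, then $|f|\le a$ and $\|Df\|\le Cam/h$, so $\|f\|_{(\beta)}\le Ca(m/h)^\beta$. In both cases $f\in\mathcal H^\beta$ for a small $\kappa_0\le1$.

Cauchy–Schwarz gives $\mathbb E\|f/a-g\|_2^2\le\sqrt{3\delta}$. Thus $\|f/a-g\|_2\le0.1$ with probability at least $3/4$.

**Small-ball probabilities.** By Schur's test, the covariance operator of $G(\bar x)$ on $L^2(\mu^{\otimes c})$ has norm at most

$$\Big(\sup_x\int e^{-|x-y|^2/(2h^2)}\,d\mu(y)\Big)^m\le(C_1h)^{pm}=:\lambda .$$

For fixed $v\in L^2$, the distance $\|g-v\|_2$ is therefore a $\sqrt\lambda$-Lipschitz function of independent standard Gaussian variables. Its second moment is at least $\operatorname{Var}\tau(G(0))\ge0.4$, and its variance is at most $\lambda$. If $\lambda\le0.04$, its mean is at least $0.6$. Gaussian concentration then gives

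$$\sup_v\mathbb P(\|g-v\|_2\le0.3)\le e^{-0.045/\lambda}.$$

**Information.** Since $|f|\le a|G(\bar x)|$, comparison with the zero regression function bounds the mutual information between $G$ and the sample by $na^2/(2\sigma^2)$. Apply the data-processing inequality to the event $\{\|g-\hat f/a\|_2\le0.3\}$. For every estimator $\hat f$, this gives Fano's bound

$$\mathbb P(\|g-\hat f/a\|_2\le0.3)\le\frac{\lambda}{0.045}\Big(\frac{na^2}{2\sigma^2}+\log2\Big).$$

Choose $h=\kappa_1n^{-1/(2\beta+pm)}$ with $C_1\kappa_1\le1$. Then both $\lambda$ and $\lambda na^2$ are at most $C_1\kappa_1$. For small $\kappa_1$, we have $\lambda\le0.04$, and the last probability is at most $1/4$. Hence $\|\hat f-f\|_2\ge0.2a$ with probability at least $1/2$. The Bayes risk is at least $a^2/50$, which proves (8). ∎

## E Remaining Proofs

We use the standard oracle inequality for least squares [20, Lemma 4]. If $f_0$ and all members of a finite class $\mathcal F$ are bounded by $1$, then the least-squares estimator over $\mathcal F$ satisfies

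$$\mathbb E\|\hat f-f_0\|_{L^2(\nu)}^2\le C\Big(\min_{f\in\mathcal F}\|f-f_0\|_{L^2(\nu)}^2+\frac{1+\log|\mathcal F|}n\Big).\tag{9}$$

At the cost of doubling their radius, covers may be taken inside $\mathcal H^\beta$.

**Proof of the upper bound in Theorem 1 and of Corollary 1.** By (9), it suffices to show that

$$1+H(C\varepsilon_n)\le Cn\varepsilon_n^2.\tag{10}$$

Let $h_0=n^{-1/(2\beta+pm)}$, and let $C_0\ge1$ be the constant in Theorem 2(a).

Suppose that $m=c$ and $2C_0h_0\le1$. Part (a), with $h=2C_0h_0$, bounds the left side of (10) by

$$2(2h_0)^{-pc}=2\cdot2^{-pc}c^{2\alpha}\,n\varepsilon_n^2\le Cn\varepsilon_n^2 .$$

In all other cases $h_0\ge\kappa$, so $\varepsilon_n\ge\kappa(\log n)^{-\alpha}$. For large $C$, part (b) gives $H(C\varepsilon_n)\le n^{1/4}\log(2c)\le2n^{3/4}$, and (10) follows. Only Theorem 2 was used, so the argument also proves Corollary 1. ∎

**Proof of Theorem 3.** We may assume that $n$ is large enough for $m\ge10\max\{\beta,1\}$. Let $\hat\nu$ be the product of the $c$ empirical slice distributions of the first $\lfloor n/2\rfloor$ inputs.

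Represent slice $k$ of input $i$ as $\phi_k(\Gamma(U_{ik}))$, with independent uniform variables $U_{ik}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all $c$ empirical distribution functions of these variables are within $n^{-1/5}$ of the uniform one, except with probability at most

$$2c\exp\big(-2\lfloor n/2\rfloor n^{-2/5}\big)\le C/n.$$

On this event, slice-wise quantile couplings couple $\nu$ and $\hat\nu$ at t-spectral distance at most $Cn^{-1/(5p)}$. Thus, for every $g\in2\mathcal H^\beta$,

$$\big|\|g\|_{L^2(\nu)}-\|g\|_{L^2(\hat\nu)}\big|\le Cn^{-\min\{\beta,1\}/(5p)}\le C\varepsilon_n .$$

The last inequality uses $10\max\{\beta,1\}\le m\le\lceil\log n\rceil$.

Choose a smallest $C'\varepsilon_n$-net of $\mathcal H^\beta$ in $L^2(\hat\nu)$, consisting of members of $\mathcal H^\beta$, with $C'$ large. By the comparison and (10), its log-cardinality is at most $Cn\varepsilon_n^2$, and it is a $C\varepsilon_n$-net in $L^2(\nu)$. Apply (9) to the remaining observations. The exceptional event contributes at most $C/n\le C\varepsilon_n^2$. ∎

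**Proof of Proposition 1.** Let $v$ be an affine function with mean zero and variance one under $\mu$. By Hoeffding's inequality, there are $e^{\kappa c}$ sign vectors $\theta\in\{\pm1\}^c$ with pairwise inner products at most $c/2$ in absolute value.

(I) The $c$ functions $\kappa\sin v(x_k)$ belong to $\mathcal H^\beta$ and are separated by a constant in $L^2$. The Kullback–Leibler divergences between their sample laws are at most $Cn$. Fano's inequality proves the claim.

(II) The functions $\kappa\sin\big(c^{-1/2}\sum_k\theta_kv(x_k)\big)$ lie in the Frobenius Hölder ball. For large $c$, the bivariate central limit theorem shows that they are separated by a constant in $L^2$. Apply Fano's inequality again.

(III) Replace the two signs by two distinct points of $\mathcal N$. This gives $e^{\kappa c}$ points $z\in\mathcal N^c$ at pairwise Euclidean distance at least $\kappa\sqrt c$. The function $|x-z|^2/c$ has bounded t-spectral derivatives wherever its value is bounded. Composing it with a fixed cutoff gives disjointly supported bumps of height $\kappa$, constant near their centers, all of whose signed sums lie in $\mathcal H^\beta$.

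Let $\nu$ be the equal mixture of the uniform laws on small neighborhoods in $\mathcal N^c$ of these centers. Give the bumps independent random signs. If $n$ is at most half their number, at least half of the signs are unobserved. The Bayes risk is then at least a constant. ∎
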